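\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{privacytest}{Privacy Test}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\bar n}

\title{Plausible Deniability for Unlimited Privacy-Preserving Data Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seed-based synthesizers turn real records into artificial ones. Bindschaedler, Shokri and Gunter obtained a differential privacy guarantee for any such synthesizer by testing whether $k$ real records could have produced its output, with probabilities within a factor $\gamma$. Their theorem protects the release of one record.

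We show that the same criterion can protect infinitely many records with a single privacy budget. For any generative model on $N$ possible records, we privately publish a distribution of artificial seeds whose output covers all but $\zeta$ of the plausibly deniable output of the real data. With $L=\ln(1/\delta)$, a threshold
$k=O\big(\frac{\gamma}{\eps}(\zeta^{-2}\sqrt{L\ln N}+L\ln L)\big)$
suffices for $(\eps,\delta)$-differential privacy, whatever the sizes of the dataset, the output space and the release. A lower bound matches the first term up to an absolute constant, in all five parameters at once. We also achieve $\delta=0$, with a threshold that is optimal for fixed $\zeta$.
\end{abstract}

\section{Introduction}

A data holder who publishes synthetic data rarely wants to publish a single record. Analysts need enough records to train and test their models, and they come back for more. Seed-based synthesis is a convenient source: pick a real record and let a generative model transform it at random. The model can be designed for utility alone, but its output may betray the seed.

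Bindschaedler, Shokri and Gunter~\cite{BSG} protect the seed by testing the output. Their mechanism $\F$ counts the records whose probability of generating a candidate lies in the same interval $(\gamma^{-i-1},\gamma^{-i}]$ as that of the seed. It releases the candidate if the count reaches $k+\Lap(1/\eps_0)$. Their main theorem states that
\begin{equation}\label{eq:bsg}
\Pr\{\F(D')\in Y\}\le e^{\eps_0}\Big(1+\frac{\gamma}{t}\Big)\Pr\{\F(D)\in Y\}+e^{-\eps_0(k-t)}
\end{equation}
for neighboring datasets with at least $k$ records, every set $Y$ of records, and every integer $1\le t<k$. Reaching a target $(\eps,\delta)$ with $\eps\le1$ through~\eqref{eq:bsg} takes $k=\Theta((\gamma+L)/\eps)$, where $L=\ln(1/\delta)$. This is a guarantee for one record. Their experiments generate millions, and they leave better composition as future work.

No composition theorem can remove the dependence on the number of records. Enough samples reveal the law of $\F(D)$, and that law can distinguish neighboring datasets. We therefore ask whether the law itself can be published, up to a small error. Anyone could then draw as many records as they like.

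We show that it can, and we determine how many plausible seeds are needed. Our mechanism generates candidates from the real seeds, tests them, and uses the survivors to train a distribution of \emph{artificial} seeds. Plausible deniability helps twice. It makes each survivor cheap in privacy, and it reduces the number of survivors needed for training. Once $k$ is of order $\sqrt{\ln N}$, with the other parameters fixed, training ends before the budget does.

Table~\ref{tab} summarizes the results. Its second row is the best bound for unlimited release that we could derive from earlier work (Section~\ref{sec:related}).

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Records & Privacy & Threshold $k$\\
\midrule
\cite{BSG} & one & $(\eps,\delta)$ & $O((\gamma+L)/\eps)$\\
From \cite{PREM} & unlimited & $(\eps,\delta)$ & $\tilde O\big(\gamma(L\ln n)^{3/2}\sqrt{\ln N}\,\ln(N|\V|)/(\eps\zeta^2)\big)$\\
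Theorem~\ref{thm:main} & unlimited & $(\eps,\delta)$ & $O\big(\gamma\sqrt{L\ln N}/(\eps\zeta^2)+\gamma L\ln(L)/\eps\big)$\\
Theorem~\ref{thm:pure} & unlimited & $(\eps,0)$ & $O\big(\gamma\ln(N)/(\eps\zeta^3)\big)$\\
Theorem~\ref{thm:lower} & unlimited & $(\eps,\delta)$ & $\Omega\big(\gamma\sqrt{\min\{L,\ln N\}\ln N}/(\eps\zeta^2)\big)$\\
\bottomrule
\end{tabular}
\caption{Here $n$ is the dataset size, $N$ the number of possible input records, $\V$ the output space, and $\zeta$ the deniable probability mass that may be lost.}\label{tab}
\end{table}

\noindent\textbf{Contributions.}
We extend the connection between plausible deniability and differential privacy from one record to an entire distribution, for every generative model. We do so under both approximate and pure differential privacy. We prove that the leading term of our threshold is optimal among all mechanisms.

\section{Plausible Deniability for Unlimited Release}

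This section states the utility requirement, presents a mechanism that meets it, and gives its privacy guarantee.

Records come from a set $\U$ of size $N\ge2$. A dataset $D$ is a multiset of $n=|D|$ records, and sums and counts over $D$ respect multiplicity. Neighboring datasets differ by adding or removing one record. A fixed generative model $\M$ maps a seed $d\in\U$ to an element $y$ of a finite set $\V$ with probability $p_d(y)$. In~\cite{BSG}, $\V=\U$. We ignore outputs that no seed in $\U$ can produce. For a nonempty dataset $D$ and a distribution $w$ on $\U$, write
\[
P_D=\frac1n\sum_{d\in D}p_d,\qquad P_w=\sum_{x\in\U}w(x)\,p_x .
\]
Thus $P_D$ is the output law of the synthesizer with no protection. We write $a_+=\max\{a,0\}$, and $\TV$ for total variation distance. Fix an integer $k\ge1$ and a real $\gamma\ge1$.

\begin{definition}[Plausible Deniability~\cite{BSG}]
A pair $(s,y)$ with $s\in D$ and $p_s(y)>0$ is \emph{$(k,\gamma)$-plausibly deniable} if $D$ has $k$ records, $s$ among them, whose probabilities of generating $y$ are pairwise within a factor $\gamma$.
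\end{definition}

The deniable part of $P_D$, and the probability that a candidate is not deniable, are
\[
R_D(y)=\frac1n\sum_{s\in D:\ (s,y)\text{ deniable}}p_s(y),\qquad \eta(D)=1-\sum_yR_D(y).
\]
Any test that enforces plausible deniability releases $y$ with probability at most $R_D(y)$. We ask for a distribution that covers nearly all of $R_D$.

\begin{definition}[Faithfulness]
A mechanism that outputs a distribution $P$ on $\V$ is \emph{$(k,\gamma,\zeta)$-faithful} if $\E\sum_y(R_D(y)-P(y))_+\le\zeta$ for every nonempty $D$.
\end{definition}

Our test replaces the hard count of plausible seeds by a soft one, and the threshold by a ramp $\lambda$. Put
\[
\kappa=\frac k\gamma,\qquad b=\frac{28L}{\eps},\qquad v=\frac{8b^2}{\kappa},\qquad
\psi(u)=\begin{cases}\exp(2-2e^{1-u}),&u\le1,\\ u^2,&u\ge1,\end{cases}
\]
and for $c\ge0$ let
\begin{equation}\label{eq:ramp}
\mu(c)=v\Big(\psi\Big(\frac{c-\kappa/2}{b}\Big)-\delta^4\Big)_+,\qquad \lambda(c)=\min\{c,\mu(c)\}.
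\end{equation}
For the parameters we use, $\lambda(c)=0$ when $c\le\kappa/4$ and $\lambda(c)=c$ when $c\ge\kappa$. The \emph{soft count} of $y$ at level $\tau>0$, and the \emph{filtered mass} of $y$, are
\begin{equation}\label{eq:filter}
c_D(y,\tau)=\sum_{d\in D}\min\Big\{1,\frac{p_d(y)}{\tau}\Big\},\qquad
G_D(y)=\max_\tau\ \tau\,\lambda(c_D(y,\tau)).
\end{equation}
The maximum is over the levels $\{\gamma p_x(y):x\in\U,\ p_x(y)>0\}$, which do not depend on $D$.

\begin{privacytest}[Soft test]\label{test}
Given $D$, a candidate $y$, and a number $a\ge0$, return $\mathrm{pass}$ with probability $(G_D(y)-a)_+\big/\sum_{d\in D}p_d(y)$.
\end{privacytest}

The number $a$ will be the mass that the artificial seeds already supply at $y$.

\begin{mechanism}[Publishing artificial seeds]\label{mech}
Given $\M$, $D$ and parameters $k,\gamma,\eps,\delta,\zeta$:
\begin{enumerate}
\item Draw $\bn=\max\{k,\ n+4/(\eps\zeta)+\Lap(2/\eps)\}$.
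\item Set $K=8\bn/\kappa$, $\beta=\zeta^2/(20K)$ and $T=\lceil160K\ln(N)/\zeta^4\rceil$. Let $w_1$ be uniform on $\U$.
\item For $t=1,\dots,T$, with $P_t=P_{w_t}$:
\begin{enumerate}
\item Generate a Poisson number of candidates, with mean $1/\bn$, from each $d\in D$. Keep each candidate $y$ that passes Privacy Test~\ref{test} with $a=\bn P_t(y)$.
\item Add a Poisson number of samples from $P_t$, with mean $1$. Let $X_t(y)$ be the total number of copies of $y$ collected in this round.
\item With $r_x(y)=\min\{K,\ p_x(y)/P_t(y)\}$, set $w_{t+1}(x)\propto w_t(x)F_x$, where
\[
F_x=\exp\Big(-\beta\sum_yP_t(y)r_x(y)\Big)\prod_y\big(1+\beta r_x(y)\big)^{X_t(y)} .
\]
\end{enumerate}
\item Publish $w=\frac1T\sum_{t=1}^Tw_t$, and hence $P_w$.
\end{enumerate}
\end{mechanism}

To obtain a synthetic record, draw a seed from $w$ and run $\M$ on it. No further test or access to $D$ is needed. The expected number of real-arithmetic operations in Mechanism~\ref{mech} is polynomial in $n$, $k$, $N$ and $|\V|$.

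\subsection{Relationship with Differential Privacy}

\begin{definition}[Differential Privacy~\cite{DR}]
A mechanism $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr\{\mathcal A(D')\in S\}\le e^\eps\Pr\{\mathcal A(D)\in S\}+\delta$ for all neighbors $D,D'$ and all events $S$.
\end{definition}

\begin{theorem}[Unlimited Release]\label{thm:main}
Let $\eps,\zeta\in(0,1]$, $\delta\in(0,1/10]$, $L=\ln(1/\delta)$, and
\begin{equation}\label{eq:k}
k\ \ge\ \frac\gamma\eps\,\max\Big\{\frac{4100\sqrt{L\ln N}}{\zeta^2},\ 112\,L\ln(2L)\Big\}.
\end{equation}
For every generative model, Mechanism~\ref{mech} is $(\eps,\delta)$-differentially private and $(k,\gamma,\zeta)$-faithful.
\end{theorem}

Privacy holds for all datasets, including those in which no candidate is deniable. The next statement compares the release with the unprotected synthesizer and with $\F$.

\begin{corollary}
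Under the hypotheses of Theorem~\ref{thm:main}, an infinite sequence of independent samples from $P_w$ is jointly $(\eps,\delta)$-differentially private, and
\[
\E\,\TV(P_w,P_D)\le\eta(D)+\zeta .
\]
If $\gamma>1$ and $\F$ is the mechanism of~\cite{BSG} with threshold $k'\ge k$ and parameters $\gamma,\eps_0$, then
\[
\E\max_{Y\subseteq\V}\big(\Pr\{\F(D)\in Y\}-P_w(Y)\big)\le\zeta+\tfrac12e^{-\eps_0(k'-k)} .
\]
\end{corollary}

\begin{proof}
Sampling is post-processing. Since $R_D\le P_D$, we have $\TV(P_w,P_D)=\sum_y(P_D-P_w)_+\le\eta(D)+\sum_y(R_D-P_w)_+$. A pair that is not deniable has fewer than $k$ records in its interval, so $\F$ accepts it with probability at most $\frac12e^{-\eps_0(k'-k)}$. Hence $\Pr\{\F(D)\in Y\}\le R_D(Y)+\frac12e^{-\eps_0(k'-k)}$ for all $Y$.
\end{proof}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The idea is as follows. The counts $X_t(y)$ are independent Poisson variables. A new record $d'$ moves the mean of $X_t(y)$ by about $p_{d'}(y)/n$ at most, and typically by a fraction $1/\kappa$ of that mean. The privacy cost of a round is the product of these quantities summed over $y$, which is of order $1/(\kappa n)$. So about $\kappa n\eps^2/L$ rounds are affordable. The doubly exponential foot of the ramp handles outputs whose mean is close to zero.

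For accuracy, no seed supplies more than a fraction $4/\kappa$ of the filtered mass of any output. Likelihood ratios can therefore be capped at $K\approx n/\kappa$ without stopping the learner, which then needs about $(n/\kappa)\ln(N)/\zeta^4$ rounds. When the two round counts are compared, $n$ cancels and leaves $\kappa^2\gtrsim L\ln(N)/(\eps^2\zeta^4)$.

A slower mechanism removes $\delta$ altogether (Appendix~\ref{app:pure}).

\begin{theorem}[Pure Differential Privacy]\label{thm:pure}
Let $\eps,\zeta\in(0,1]$ and $k\ge2080\,\gamma\ln(N)/(\eps\zeta^3)$. For every generative model there is an $(\eps,0)$-differentially private, $(k,\gamma,\zeta)$-faithful mechanism. Its output is $P_{\hat D}$ for a published dataset $\hat D$.
\end{theorem}

For fixed $\gamma$ and $\zeta$, this threshold has the same order as the one that~\eqref{eq:bsg} needs for a single record at $\delta=1/N$.

\section{Optimality of the Threshold}

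The following bound holds for every mechanism, whatever its running time and whether or not its output comes from seeds. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c_0,C>0$ such that the following holds. Let $\eps\in(0,1]$, $\zeta\in(0,1/200]$, $\gamma\ge1$, $N\ge(\gamma/(\eps\zeta))^C$ and $0\le\delta\le(\eps/\ln N)^2$. There is a generative model with $|\U|=N$ and $\V\subseteq\U$ for which any $(\eps,\delta)$-differentially private, $(k,\gamma,\zeta)$-faithful mechanism has
\[
k\ \ge\ c_0\,\frac{\gamma\sqrt{\min\{L,\ln N\}\,\ln N}}{\eps\zeta^2}.
\]
Here $L=\infty$ if $\delta=0$. The bound holds even if faithfulness is required only when $\eta(D)=0$.
\end{theorem}

In this range, whenever $L\ln^2(2L)\le\ln N$, the least threshold that permits unlimited release for every model is therefore
\[
\Theta\Big(\frac{\gamma\sqrt{\ln(1/\delta)\,\ln N}}{\eps\zeta^2}\Big).
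\]
The same is true for all $L\le\ln N$ if $\zeta^2\ln(2L)\le1$. For $\delta\le1/N$ and fixed $\zeta$, the least threshold is $\Theta(\gamma\ln(N)/\eps)$.

\section{Related Work}\label{sec:related}

The closest work is~\cite{BSG}, from which we take the setting, the criterion, and the idea of testing candidates. Ma, Wu and Yan~\cite{MWY} reuse its test. Hot PATE~\cite{HotPATE} has a related goal: it privately samples a token from an ensemble of distributions while preserving probability mass that enough members share. It accounts for privacy token by token. In our mechanism the number of released records plays no role.

Afzali et al.~\cite{Afzali} learn distributions privately by drawing private samples from an ensemble and passing them to a non-private learner. We share this plan. Their sampler relies on most members being close in total variation, whereas most pairs of our $p_d$ may have disjoint supports. Pierquin et al.~\cite{Pierquin} study unlimited synthetic release for linear generators, where the question is how much an existing privacy guarantee is amplified.

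Private query release offers another route to unlimited synthesis. General bounds on additive error~\cite{HR,Fitz,Zou} grow like $\sqrt n$, so they would make $k$ grow with the dataset. The PREM mechanism of Ghazi et al.~\cite{PREM} avoids this. For public $n$, it outputs synthetic data that answers a family $\mathcal Q$ of counting queries within a factor $1\pm\zeta$, up to an additive error
\[
A=\tilde O\big((L\ln n)^{3/2}\sqrt{\ln N}\,\ln|\mathcal Q|/(\eps\zeta)\big).
\]
One can apply it to the at most $N|\V|$ queries $x\mapsto\mathbf 1\{p_x(y)\ge\tau\}$ and integrate over $\tau$ up to the level used in Lemma~\ref{lem:filter}(a). This loses $O(\zeta)$ of the deniable mass once $k\ge\gamma A/\zeta$, which is the second row of Table~\ref{tab}. The leading term of Theorem~\ref{thm:main} is smaller by a factor $L(\ln n)^{3/2}\ln(N|\V|)$ and by the hidden logarithms. The expression $\sqrt{L\ln N}/(\eps\zeta^2)$ is familiar as the \emph{dataset size} needed for average-error query release~\cite{NTZ,BUV}. Here it governs $k/\gamma$, which may be far smaller than $n$.

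Several of our tools are borrowed. The learner follows private multiplicative weights~\cite{HR}, with a product update like that of Soft-Bayes~\cite{OLL}. That sampling and thresholding together can give privacy is known from~\cite{LQS}. The maximum in~\eqref{eq:filter} is in the spirit of smooth sensitivity~\cite{NRS}, and we account for privacy through R\'enyi moments~\cite{Mironov}. Theorem~\ref{thm:pure} applies the small-database method~\cite{BLR} to our filter. The lower bound adapts the combination of fingerprinting and reconstruction in~\cite{BUV}, with the correlation test of~\cite{DSSUV} and the group privacy argument of~\cite{SU}.

\section{Discussion}

The sets $Y$ in~\eqref{eq:bsg} do not include the event that nothing is released, and this matters when $\F$ is repeated. Let $\M$ be the identity and let $D$ consist of $n\ge k$ equal records. Then $\F$ rejects with probability $\frac12e^{-\eps_0(n-k)}$. After one different record is added, it rejects with probability at least $1/(2n+2)$. Visible rejections can thus expose an outlier. Mechanism~\ref{mech} hides them by using a secret Poisson number of candidates.

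A public prior on seeds can lower the threshold. The quantity $\ln N$ enters Theorem~\ref{thm:main} only as the initial value of a potential. We may start from any positive public $w_1$ and replace $\ln N$ by a public number $H\ge1$ in~\eqref{eq:k} and in $T$. Privacy is unchanged, and faithfulness holds for every $D$ with $-\frac1n\sum_{d\in D}\ln w_1(d)\le H$.

Our results have limits. They concern new mechanisms and do not certify repeated runs of $\F$. The constants are large, so they give no guarantee at the value $k=50$ used in the experiments of~\cite{BSG}. The running time of Mechanism~\ref{mech} is polynomial in $N$, not in $\ln N$. We do not know whether the term $L\ln(2L)$ can be reduced to $L$. For $\delta=0$, a factor $1/\zeta$ separates our upper and lower bounds, and the methods of~\cite{Fitz,Zou} may help to close it.

\section{Conclusions}

Plausible deniability supports the private release of a whole synthetic distribution, for an arbitrary generative model. The number of plausible seeds required does not depend on how many records are drawn, and we have determined it up to a constant factor over a wide range of parameters.

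\begin{thebibliography}{99}\small
\bibitem{Afzali} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
\bibitem{BSG} V.~Bindschaedler, R.~Shokri, C.~A.~Gunter. Plausible deniability for privacy-preserving data synthesis. \emph{PVLDB} 10(5), 2017. Extended version: arXiv:1708.07975.
\bibitem{BLR} A.~Blum, K.~Ligett, A.~Roth. A learning theory approach to noninteractive database privacy. \emph{J.~ACM}, 2013.
\bibitem{BUV} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{HotPATE} E.~Cohen, B.~Cohen-Wang, X.~Lyu, J.~Nelson, T.~Sarl\'os, U.~Stemmer. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv:2312.02132.
\bibitem{DR} C.~Dwork, A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
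\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem{Fitz} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem{PREM} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, S.~Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
\bibitem{HR} M.~Hardt, G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{LQS} N.~Li, W.~Qardaji, D.~Su. On sampling, anonymization, and differential privacy. \emph{ASIACCS}, 2012.
\bibitem{MWY} B.~Ma, J.~Wu, W.~Q.~Yan. REAEDP: Entropy-calibrated differentially private data release with formal guarantees and attack-based evaluation. arXiv:2603.13709, 2026.
\bibitem{MT} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
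\bibitem{Mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{NTZ} A.~Nikolov, K.~Talwar, L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, A.~Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\bibitem{OLL} L.~Orseau, T.~Lattimore, S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{ALT}, 2017.
\bibitem{Pierquin} C.~Pierquin, A.~Bellet, M.~Tommasi, M.~Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.
\bibitem{SU} T.~Steinke, J.~Ullman. Between pure and approximate differential privacy. \emph{J.~Privacy and Confidentiality}, 2016.
\bibitem{Zou} Z.~Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
\end{thebibliography}

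\appendix

\section{Tools from Differential Privacy}

We use the following standard facts~\cite{DR,MT}.
\begin{itemize}
\item \emph{Laplace mechanism.} Releasing $n+\Lap(2/\eps)$ is $(\eps/2,0)$-private. Here $\Lap(s)$ has density $e^{-|z|/s}/(2s)$.
\item \emph{Composition.} Suppose a first mechanism is $(\eps_1,0)$-private, and a second is $(\eps_2,\delta)$-private for each fixed output of the first. Then the pair is $(\eps_1+\eps_2,\delta)$-private, and so is any post-processing of it.
\item \emph{Group privacy.} If $\mathcal A$ is $(\eps,\delta)$-private and $D,D'$ differ by $g$ insertions or deletions, then $\Pr\{\mathcal A(D)\in S\}\le e^{g\eps}(\Pr\{\mathcal A(D')\in S\}+g\delta)$.
\item \emph{Exponential mechanism.} Let a score $q(D,o)$, for $o$ in a finite set $O$, change by at most $\Delta$ between neighbors. Drawing $o$ with probability proportional to $e^{-\xi q(D,o)}$ is $(2\xi\Delta,0)$-private. Its expected score is at most $\min_oq(D,o)+\ln|O|/\xi$.
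\end{itemize}

\section{Proof: Properties of the Filter}

In this appendix, $G_D$ is defined by~\eqref{eq:filter} from any function $\lambda$ such that
\begin{equation}\label{eq:shape}
\lambda\text{ is nondecreasing},\quad 0\le\lambda(c)\le c,\quad
\lambda(c)=0\text{ for }c\le\kappa/4,\quad\lambda(c)=c\text{ for }c\ge\kappa .
\end{equation}
The filter keeps all deniable mass, and it spreads what it keeps over many seeds.

\begin{lemma}\label{lem:filter}
Fix $y\in\V$.
\begin{enumerate}
\item[(a)] For nonempty $D$, we have $nR_D(y)\le G_D(y)\le nP_D(y)$.
\item[(b)] We can write $G_D(y)=\sum_{d\in D}f_d(y)$ with $0\le f_d(y)\le\min\{p_d(y),\,4G_D(y)/\kappa\}$.
\item[(c)] If $D'=D\cup\{d'\}$, there are $\tau>0$, $c\ge0$ and $h\in[0,1]$ with $\tau h\le p_{d'}(y)$ and
\[
\tau\lambda(c)\le G_D(y)\le G_{D'}(y)=\tau\lambda(c+h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The upper bound follows from $\lambda(c)\le c$ and $\tau c_D(y,\tau)=\sum_d\min\{\tau,p_d(y)\}$. For the lower bound assume $R_D(y)>0$. Let $p^*$ be the $k$-th largest of the values $p_d(y)$, $d\in D$, and put $\tau=\gamma p^*$. Every deniable pair $(s,y)$ has $0<p_s(y)\le\tau$, so $\tau$ is an allowed level. Also $c_D(y,\tau)\ge k/\gamma=\kappa$. Hence $G_D(y)\ge\sum_d\min\{\tau,p_d(y)\}\ge nR_D(y)$.

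(b) If $G_D(y)=0$, take $f_d(y)=0$. Otherwise let $\tau$ attain the maximum, so that $c=c_D(y,\tau)>\kappa/4$. Take $f_d(y)=\min\{\tau,p_d(y)\}\lambda(c)/c$. These numbers sum to $\tau\lambda(c)=G_D(y)$. Each is at most $p_d(y)$ and at most $G_D(y)/c$.

(c) Adding a record cannot lower a soft count, so $G_D(y)\le G_{D'}(y)$. Take $\tau$ attaining the maximum for $D'$, with $c=c_D(y,\tau)$ and $h=\min\{1,p_{d'}(y)/\tau\}$.
\end{proof}

The next lemma accounts for the noise in the estimate of $n$.

\begin{lemma}\label{lem:size}
Let $\eps,\zeta\in(0,1]$ and $k\ge20/(\eps\zeta^2)$. Suppose a mechanism draws $\bn$ as in Mechanism~\ref{mech} and outputs $P$ such that, conditionally on each value $\bn\ge n\ge1$,
\[
\E\sum_y\big(G_D(y)/\bn-P(y)\big)_+\le\zeta/2 .
\]
Then it is $(k,\gamma,\zeta)$-faithful.
\end{lemma}

\begin{proof}
If $n<k$ then $R_D=0$, so assume $n\ge k$. The loss $\sum_y(R_D-P)_+$ is at most $1$, and $\Pr\{\bn<n\}\le\frac12e^{-2/\zeta}\le\zeta/4$. When $\bn\ge n$, Lemma~\ref{lem:filter}(a) bounds the loss by $\sum_y(G_D/\bn-P)_++(1-n/\bn)$. Finally,
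\[
\E(1-n/\bn)_+\le\frac{\E(\bn-n)_+}{n}\le\frac1k\Big(\frac4{\eps\zeta}+\frac1\eps\Big)\le\frac\zeta4 .\qedhere
\]
\end{proof}

\section{Proof: Unlimited Release}\label{app:main}

We prove Theorem~\ref{thm:main}, treating privacy first and faithfulness second.

We begin with the parameters. Put $\alpha=b/4=7L/\eps$. Condition~\eqref{eq:k} and $L\ge\ln10$ give
\begin{equation}\label{eq:par}
\kappa\ge4b\ln(2L)\ge6b,\qquad v\le\kappa/4,\qquad b\ge64 .
\end{equation}
Fix a value of $\bn$. Since $\bn\ge k\ge\kappa$, we have $K\ge8$, and so $T\le161K\ln(N)/\zeta^4$. By~\eqref{eq:k},
\begin{equation}\label{eq:budget}
\frac{2vT}{\bn}\le2\cdot\frac{6272L^2}{\eps^2\kappa}\cdot\frac{1288\ln N}{\kappa\zeta^4}\le L ,
\end{equation}
because $2\cdot6272\cdot1288<4100^2$.

By Poisson thinning and superposition, given the earlier rounds, the counts $X_t(y)$ are independent Poisson variables with means
\begin{equation}\label{eq:mean}
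P_t(y)+\big(G_D(y)/\bn-P_t(y)\big)_+=\max\{G_D(y)/\bn,\ P_t(y)\}.
\end{equation}
The weights $w_t(x)$ are positive, so these means are positive.

To compare two Poisson laws, define for $a\ge a'>0$
\[
\Phi(a,a')=\tfrac12\,a'(\alpha\theta)^2e^{\alpha\theta},\qquad\text{where }\theta=\ln(a/a').
\]

\begin{lemma}\label{lem:poisson}
The function $\Phi$ is homogeneous of degree one and nonincreasing in $a'$. For $z>0$ it satisfies $\Phi(\max\{a,z\},\max\{a',z\})\le\Phi(a,a')$. If $\pi_1,\pi_2$ are the laws $\Poi(a),\Poi(a')$ in either order, then
\[
\sum_{j\ge0}\pi_1(j)^\alpha\pi_2(j)^{1-\alpha}\le e^{\Phi(a,a')} .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\Phi=\frac{\alpha^2}2a^\alpha(a')^{1-\alpha}\ln^2(a/a')$. In the second, the left side is zero if $z\ge a$, and otherwise only the second argument can change, by increasing. For the third, summing the exponential series shows that the logarithm of the sum is, in the two orders,
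\begin{align*}
a'(e^{\alpha\theta}-\alpha e^\theta+\alpha-1)&\le a'(e^{\alpha\theta}-1-\alpha\theta)\le\Phi(a,a'),\\
a(e^{-\alpha\theta}-\alpha e^{-\theta}+\alpha-1)&\le a(e^{-\alpha\theta}-1+\alpha\theta)\le\tfrac12a'e^\theta(\alpha\theta)^2\le\Phi(a,a').\qedhere
\end{align*}
\end{proof}

Each step along the ramp is either negligible or cheap as measured by $\Phi$.

\begin{lemma}\label{lem:ramp}
The function $\lambda$ in~\eqref{eq:ramp} satisfies~\eqref{eq:shape}. For all $c\ge0$ and $h\in[0,1]$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\lambda(c+h)-\lambda(c)\le4v\delta h/b$;
\item[(ii)] $\lambda(c)>0$ and $\Phi(\lambda(c+h),\lambda(c))\le2vh$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=(c-\kappa/2)/b$. Monotonicity and $0\le\lambda(c)\le c$ are immediate. If $c\le\kappa/4$, then $u\le-\ln(2L)$ by~\eqref{eq:par}. So $\ln\psi(u)\le2-4eL\le-4L$, and $\mu(c)=0$. If $c\ge\kappa$, then $u\ge c/(2b)\ge3$, so $\mu(c)\ge vu^2/2\ge c^2/\kappa\ge c$. This proves~\eqref{eq:shape}.

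The function $\ell=\psi'/\psi$ equals $2e^{1-u}$ for $u\le1$ and $2/u$ for $u\ge1$. It is continuous and decreasing, and
\begin{equation}\label{eq:psi}
\psi\,\ell^2e^{\ell/2}\le16 .
\end{equation}
Indeed, for $u\ge1$ the left side is at most $4e$. For $u\le1$ we have $\psi=e^{2-\ell}$, and $\ell^2e^{2-\ell/2}$ is largest at $\ell=4$. In particular $\psi'\le4\sqrt\psi$.

\emph{Case 1: $\psi(u)<\delta^3$.} Then $u<1$ and $2e^{1-u}>2+3L$, so
\[
2e^{1-u-1/b}>(1-1/b)(2+3L)\ge2+2L .
\]
Thus $u+1/b<1$ and $\psi(u+1/b)<\delta^2$. It follows that $\psi'\le4\delta$ on $[u,u+1/b]$, and $\mu(c+h)-\mu(c)\le4v\delta h/b$. On $[c,c+1]$ we have $\mu\le v\le\kappa/4$. Since $\mu$ vanishes on $[0,\kappa/4]$, this gives $\lambda=\mu$ on $[c,c+1]$. So (i) holds.

\emph{Case 2: $\psi(u)\ge\delta^3$.} Then $\mu(c)>0$, so $c>\kappa/4$ and $\lambda(c)>0$. Put $\theta=\ln(\lambda(c+h)/\lambda(c))$.

If $\lambda(c)=c$, then $\theta\le h/c$ and $\alpha\theta\le b/\kappa\le1/6$. So $\Phi\le\alpha^2h/c\le b^2h/(4\kappa)\le2vh$.

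If $\lambda(c)=\mu(c)$, note that $\psi\ge2\delta^4$ on $[u,\infty)$. Hence $(\ln\mu)'\le2\ell(u)/b$ on $[c,\infty)$. Since $\lambda(c+h)\le\mu(c+h)$, we get $\alpha\theta\le h\ell(u)/2$. By~\eqref{eq:psi},
\[
\Phi\le\tfrac18\,v\,\psi(u)\,h^2\ell(u)^2e^{\ell(u)/2}\le2vh .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:private}
For each fixed $\bn\ge k$, the transcript $(X_1,\dots,X_T)$ is $(\eps/2,\delta)$-differentially private.
\end{lemma}

\begin{proof}
Let $D'=D\cup\{d'\}$. Combine Lemma~\ref{lem:filter}(c) and Lemma~\ref{lem:ramp} with the homogeneity and monotonicity of $\Phi$. They partition $\V$ into sets $\V_1,\V_2$ such that
\begin{align*}
0\le G_{D'}(y)-G_D(y)&\le(4v\delta/b)\,p_{d'}(y)&&\text{for }y\in\V_1,\\
G_D(y)>0\quad\text{and}\quad\Phi(G_{D'}(y),G_D(y))&\le2v\,p_{d'}(y)&&\text{for }y\in\V_2 .
\end{align*}
Let $G^*$ equal $G_D$ on $\V_1$ and $G_{D'}$ on $\V_2$. Let $\Pi,\Pi^*,\Pi'$ be the laws of the transcript when the means~\eqref{eq:mean} are computed from $G_D,G^*,G_{D'}$ respectively. Under all three, $P_t$ is the same function of the earlier rounds.

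First compare $\Pi^*$ with $\Pi'$. After a common history, the means differ by at most $4v\delta/(b\bn)$ in total. Since $\TV(\Poi(a),\Poi(a'))\le|a-a'|$, coupling the rounds in turn and using~\eqref{eq:budget} gives
\[
\TV(\Pi^*,\Pi')\le\frac{4vT\delta}{b\bn}\le\frac{2L\delta}{b}\le\frac\delta{14}.
\]

Next let $\Pi_1,\Pi_2$ be $\Pi,\Pi^*$ in either order. After a common history, the means agree on $\V_1$. By Lemma~\ref{lem:poisson}, their $\Phi$-values on $\V_2$ sum to at most $2v/\bn$. Summing over $X_T$, then over $X_{T-1}$, and so on, we obtain
\[
\sum_\omega\Pi_1(\omega)^\alpha\Pi_2(\omega)^{1-\alpha}\le e^{2vT/\bn}\le e^L ,
\]
where $\omega$ ranges over transcripts. By Markov's inequality, the event $\Pi_1(\omega)>e^{\eps/2}\Pi_2(\omega)$ has $\Pi_1$-probability at most $e^{L-(\alpha-1)\eps/2}\le\delta^2$. So $\Pi_1(S)\le e^{\eps/2}\Pi_2(S)+\delta^2$ for every event $S$.

Together, the two comparisons relate $\Pi$ and $\Pi'$ in both directions, with factor $e^{\eps/2}$ and additive term at most $\delta^2+e^{1/2}\delta/14\le\delta$.
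\end{proof}

We turn to faithfulness. Fix $\bn\ge n\ge1$ and put $g=G_D/\bn$, so that $\sum_yg(y)\le1$. Define the uncovered mass and the potential
\[
m_t=\sum_y(g(y)-P_t(y))_+\in[0,1],\qquad\Psi_t=-\frac1n\sum_{d\in D}\ln w_t(d)\ge0 .
\]

\begin{lemma}\label{lem:progress}
Given the rounds before $t$, we have $\E[\Psi_t-\Psi_{t+1}]\ge\beta m_t^2-\frac52\beta^2K$.
\end{lemma}

\begin{proof}
Put $z=(g-P_t)_+$ and $s_x=\sum_yz(y)r_x(y)\in[0,K]$. By~\eqref{eq:mean}, $X_t(y)$ has mean $P_t(y)+z(y)$. The update rule gives
\begin{equation}\label{eq:drop}
\Psi_t-\Psi_{t+1}=\frac1n\sum_{d\in D}\ln F_d-\ln\sum_xw_t(x)F_x .
\end{equation}

\emph{The normalizer.} The Poisson generating function gives $\E F_x=e^{\beta s_x}$. Since $\beta K\le1$, this is at most $1+(\beta+\beta^2K)s_x$. Also $\sum_xw_t(x)r_x(y)\le1$ for every $y$, so $\sum_xw_t(x)s_x\le m_t$. By Jensen's inequality,
\begin{equation}\label{eq:norm}
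\E\ln\sum_xw_t(x)F_x\le\beta m_t+\beta^2K .
\end{equation}

\emph{The real seeds.} Fix $y$ with $z(y)>0$ and take $f_d$ from Lemma~\ref{lem:filter}(b). We have $f_d(y)\le p_d(y)$ and $f_d(y)\le4\bn g(y)/\kappa=Kg(y)/2$. Therefore
\[
r_d(y)\ge\frac{f_d(y)}{g(y)}\min\Big\{2,\frac{g(y)}{P_t(y)}\Big\}\ge\frac{f_d(y)}{g(y)}\Big(1+\frac{z(y)}{g(y)}\Big).
\]
The second step uses $1+z/g=2-P_t/g\le\min\{2,g/P_t\}$. Now $\sum_df_d(y)/g(y)=\bn\ge n$. By Cauchy--Schwarz and $\sum_yg(y)\le1$,
\[
\bar s:=\frac1n\sum_{d\in D}s_d\ \ge\ m_t+\sum_{y:z(y)>0}\frac{z(y)^2}{g(y)}\ \ge\ m_t+m_t^2 .
\]
Next, $\ln(1+a)\ge a-a^2/2$ for $a\ge0$. Moreover $\sum_yP_tr_d^2\le K\sum_yp_d=K$ and $\sum_yzr_d^2\le Ks_d$. Thus $\E\ln F_d\ge\beta s_d-\frac12\beta^2K(1+s_d)$. The average of this bound over $d$ is increasing in $\bar s$, and $m_t+m_t^2\le2$. So
\[
\frac1n\sum_{d\in D}\E\ln F_d\ge\beta(m_t+m_t^2)-\tfrac32\beta^2K .
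\]
Substituting this and~\eqref{eq:norm} into~\eqref{eq:drop} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is a function of $\bn$ and the transcript. Privacy follows from the Laplace mechanism, Lemma~\ref{lem:private} and composition.

For faithfulness, condition on $\bn\ge n$. Sum Lemma~\ref{lem:progress} over $t$, using $\Psi_1=\ln N$ and $\Psi_{T+1}\ge0$:
\[
\frac1T\sum_{t=1}^T\E\,m_t^2\le\frac{\ln N}{\beta T}+\frac52\beta K\le\frac{\zeta^2}8+\frac{\zeta^2}8 .
\]
By convexity and Cauchy--Schwarz, $\E\sum_y(g-P_w)_+\le\frac1T\sum_t\E\,m_t\le\zeta/2$. Condition~\eqref{eq:k} implies $k\ge20/(\eps\zeta^2)$, so Lemma~\ref{lem:size} applies.
\end{proof}

\section{Proof: Pure Differential Privacy}\label{app:pure}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Define $G_D$ from $\lambda(c)=\min\{c,(2c-\kappa)_+\}$. This function satisfies~\eqref{eq:shape} and is $2$-Lipschitz. Draw $\bn$ as in Mechanism~\ref{mech} and put $r=\lceil64\bn/(\kappa\zeta^2)\rceil\le65\bn/(\kappa\zeta^2)$. Select $\hat D\in\U^r$ with probability proportional to $e^{-\eps q(D,\hat D)/8}$, where
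\[
q(D,\hat D)=\sum_y\big(G_D(y)-\bn P_{\hat D}(y)\big)_+ .
\]
By Lemma~\ref{lem:filter}(c), adding $d'$ changes $q$ by at most $\sum_y2p_{d'}(y)=2$. The selection is thus $(\eps/2,0)$-private, and the whole mechanism is $(\eps,0)$-private.

Suppose $\bn\ge n\ge1$. To exhibit a dataset with small score, draw $\tilde D=(d_1,\dots,d_r)$ independently and uniformly from $D$. With $f_d$ from Lemma~\ref{lem:filter}(b), we have $P_{\tilde D}(y)\ge\frac1r\sum_if_{d_i}(y)$. The right side has mean $G_D(y)/n$ and variance at most
\[
\frac1r\cdot\frac{4G_D(y)}\kappa\cdot\frac{G_D(y)}n\le\Big(\frac{\zeta G_D(y)}{4n}\Big)^2 .
\]
Hence $\E\,q(D,\tilde D)\le\sum_y\E(G_D-nP_{\tilde D})_+\le\zeta n/4$. The dataset chosen by the exponential mechanism therefore satisfies
\[
\E\,q(D,\hat D)\le\frac{\zeta\bn}4+\frac{8r\ln N}\eps\le\frac{\zeta\bn}4+\frac{520\,\bn\ln N}{\eps\kappa\zeta^2}\le\frac{\zeta\bn}2 .
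\]
Lemma~\ref{lem:size} completes the proof.
\end{proof}

\section{Proof: Lower Bound}\label{app:lower}

We build a model whose output law encodes the means of many small groups of records. An accurate estimate of that law reveals the means, and the means expose the records. The auxiliary notation of this appendix is independent of that above. Put
\[
J=\lfloor\gamma\rfloor,\qquad B=\lfloor(125\zeta)^{-2}\rfloor\ge2,\qquad m=\lfloor\tfrac12\log_2N\rfloor,\qquad\Lambda=\min\{L,m/900\},
\]
\[
g=\lfloor\Lambda/(2\eps)\rfloor,\qquad h=\big\lfloor\sqrt{m/\Lambda}\big/30\big\rfloor,\qquad k_0=JBgh .
\]
For a large enough $C$, the hypotheses of Theorem~\ref{thm:lower} give
\begin{equation}\label{eq:lam}
\Lambda\ge2,\qquad\delta\le e^{-\Lambda}\le(\eps/m)^2 .
\end{equation}
In particular $g,h\ge1$.

\paragraph{The model.}
Let $\Sigma$ be an indexed family of at most $(2B)^4$ vectors in $\{\pm1\}^B$ such that a uniform member has unbiased, four-wise independent coordinates. For example, evaluate every polynomial of degree at most three at $B$ points of a binary field of size at most $2B$, and keep one bit of each value. Put $W=m|\Sigma|$. The outputs are the $2JW$ tuples
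\[
(a,\sigma,j,s)\in[J]\times\Sigma\times[m]\times\{\pm1\}.
\]
An \emph{informative} record $(a,i,x)\in[J]\times[B]\times\{\pm1\}^m$ generates a uniform element among the $W$ tuples with first entry $a$ and $s=\sigma_ix_j$. There are also two \emph{padding} records, one for each sign. Each generates a uniform element among the $JW$ tuples with that sign. For large $C$, there are at most $N$ records and at most $N$ outputs. We identify both sets with subsets of $\U$, and let unused records act as padding records.

\paragraph{The datasets.}
For each \emph{cell} $(a,i)$, choose $h$ vectors $x\in\{\pm1\}^m$ and include $g$ copies of $(a,i,x)$ for each. Add $k_0$ copies of each padding record, so that $n=3k_0$. All nonzero probabilities equal $1/W$ or $1/(JW)$, and every output can be generated by $k_0$ padding records. Hence $\eta(D)=0$ whenever $k\le k_0$. Let $\bar x_{aij}$ be the mean of coordinate $j$ over cell $(a,i)$.

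\begin{lemma}\label{lem:decode}
There is a map from distributions $P$ to arrays $f\in[-1,1]^{J\times B\times m}$ such that, for every dataset of this form,
\[
\operatorname*{avg}_{a,i,j}|f_{aij}-\bar x_{aij}|\le12\sqrt{3B}\;\TV(P,P_D).
\]
\end{lemma}

\begin{proof}
For such an array $f$, define the distribution
\[
P^f(a,\sigma,j,s)=\frac1{2JW}+\frac{s}{6JBW}\sum_i\sigma_if_{aij}.
\]
Summing the contributions of the records shows that $P_D=P^{\bar x}$.

For $\Delta\in\mathbb R^B$ and uniform $\sigma\in\Sigma$, the sum $S=\sum_i\sigma_i\Delta_i$ has $\E S^2=\|\Delta\|_2^2$ and $\E S^4\le3\|\Delta\|_2^4$. H\"older's inequality gives
\[
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{\|\Delta\|_2}{\sqrt3}\ge\sqrt{B/3}\,\operatorname*{avg}_i|\Delta_i|
\]
for $\Delta\ne0$. Therefore
\[
\TV(P^f,P^{\bar x})=\frac1{6B}\operatorname*{avg}_{a,\sigma,j}\Big|\sum_i\sigma_i(f_{aij}-\bar x_{aij})\Big|\ge\frac1{6\sqrt{3B}}\operatorname*{avg}_{a,i,j}|f_{aij}-\bar x_{aij}| .
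\]
Choose $f$ to minimize $\TV(P,P^f)$. Then $\TV(P^f,P^{\bar x})\le2\,\TV(P,P_D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a private and faithful mechanism exists for some $k\le k_0$. On our datasets $R_D=P_D$, so its output satisfies $\E\,\TV(P,P_D)\le\zeta$. By Lemma~\ref{lem:decode}, the array $f$ is private and has expected average error at most $12\sqrt{3B}\,\zeta\le1/6$.

Choose the dataset at random. Independently for each cell, draw $\theta$ uniformly from $[-1,1]^m$. Then draw $x^1,\dots,x^h$ independently, with independent $\pm1$ coordinates of means $\theta_j$. Some cell has expected average error at most $1/6$. Fix that cell, drop its indices, and put $Z_l=\langle f,x^l-\theta\rangle$.

\emph{Accuracy forces correlation.} Given the dataset, $f$ is independent of $\theta$, and the posterior mean of $\theta_j$ is $h\bar x_j/(h+2)$. Also $f_j\bar x_j\ge\bar x_j^2-|f_j-\bar x_j|$ and $\E\bar x_j^2\ge\E\theta_j^2=1/3$. Thus
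\begin{equation}\label{eq:corr}
\sum_{l=1}^h\E Z_l=\frac{2h}{h+2}\sum_{j=1}^m\E[f_j\bar x_j]\ge\frac23\,m\Big(\frac13-\frac16\Big)=\frac m9 .
\end{equation}

\emph{Privacy limits correlation.} Let $f'$ be the estimate obtained after deleting the $g$ records made from $x^l$. Given $\theta$, it is independent of $x^l$. Hoeffding's inequality gives $\Pr\{\langle f',x^l-\theta\rangle>t\}\le e^{-t^2/(2m)}$ for $t\ge0$. Apply group privacy with $\theta$ and all the vectors fixed, and then average. Since $g\eps\le\Lambda/2$ and $\delta\le e^{-\Lambda}$,
\[
\Pr\{Z_l>t\}\le e^{\Lambda/2-t^2/(2m)}+ge^{-\Lambda/2}.
\]
As $Z_l\le2m$, integrating this bound from $\sqrt{m\Lambda}$ gives
\[
\E Z_l\le\sqrt{m\Lambda}+\sqrt{m/\Lambda}+2mge^{-\Lambda/2}\le3\sqrt{m\Lambda}.
\]
The last step uses~\eqref{eq:lam}, by which $2mge^{-\Lambda/2}\le2g\eps\le\Lambda\le\sqrt{m\Lambda}$. So $\sum_l\E Z_l\le3h\sqrt{m\Lambda}\le m/10$, which contradicts~\eqref{eq:corr}.

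We conclude that $k>k_0$. Each of the floors defining $J,B,g,h$ loses at most a factor two, so $k_0=\Omega\big(\gamma\sqrt{m\Lambda}/(\eps\zeta^2)\big)$. Since $m=\Theta(\ln N)$ and $\Lambda=\Theta(\min\{L,\ln N\})$, the theorem follows.
\end{proof}

\end{document}
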